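# Aligning Point Clouds in Fixed Dimension: Failure of the Procrustes-Wasserstein Estimator and the Optimal Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Two clouds of $n$ Gaussian points in $\mathbb R^d$ differ by a relabeling, an orthogonal map $Q^\star$, and noise of level $\sigma$. The Procrustes-Wasserstein estimator minimizes the squared distance between the clouds over all relabelings and orthogonal maps. Even, Ganassali, Maier and Massoulié proved that it is accurate at small constant noise when $d\ge 2\log n$. In low dimension their proof breaks down, and they use a different estimator.

We show that the estimator itself breaks down. For every fixed $d\ge3$ and every $\sigma>0$, however small, its output converges in law to the Haar measure on $\mathcal O(d)$, whatever $Q^\star$ is. Its matching has the same limiting expected transport cost as a random permutation. Yet the data determine $Q^\star$ very precisely: for large $n$, the minimax risk is of order $\sigma^{2d+4}$.

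## 1 Introduction

A standard way to align two unlabeled point clouds is to rotate one of them until its optimal matching with the other is as cheap as possible. This criterion is used for shape registration and for the unsupervised alignment of word embeddings [12]. Even, Ganassali, Maier and Massoulié [8] study it in the planted model
$$y_i=Q^\star x_{\pi^\star(i)}+\sigma z_i,\qquad i\in[n]. \tag{1}$$
Here the $x_i$ and $z_i$ are independent $\mathcal N(0,I_d)$ vectors, and $Q^\star\in\mathcal O(d)$ and $\pi^\star\in\mathcal S_n$ are unknown. The joint maximum likelihood estimator is the *Procrustes-Wasserstein (PW) estimator*
$$(\hat\pi,\hat Q)\in\operatorname*{arg\,min}_{\pi\in\mathcal S_n,\ Q\in\mathcal O(d)}\ \sum_{i=1}^n|Qx_{\pi(i)}-y_i|^2 . \tag{2}$$

Theorem 1 of [8] gives $\|\hat Q-Q^\star\|_F^2/d=O(\sigma^2)+o(1)$ when $2\log n\le d\ll n/\log n$. Its proof uses a union bound over permutations that is unavailable in low dimension. There, Theorem 2 of [8] uses an estimator that counts points in cones, with squared error $O(\sqrt\sigma)$ for fixed $d$. We ask whether the first theorem extends to fixed dimension, and how far the second can be improved. We prove the following.

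* *(i)* The first theorem does not extend. For all fixed $d\ge3$ and $\sigma>0$, the PW estimator is asymptotically a uniformly random guess (Theorem 1).
* *(ii)* The error $\sqrt\sigma$ in the second theorem can be improved to $\sigma^{2d+4}$, and no further (Theorem 2).
* *(iii)* The minimizer of (2) is isolated, so every sufficiently accurate solver of (2) fails in the same way (Corollary 1).

### 1.1 Discussion and related work

*Previous results on the planted model.* Wang, Wu, Xu and Yolou [18] show that, for $d=o(\log n)$, the estimator (2) recovers almost all of $\pi^\star$ when $\sigma=o(n^{-1/d})$. Niu, Schramm and Xu [16] and Wang and Hu [19] obtain algorithms and thresholds for recovering $\pi^\star$ in high dimension. These works concern regimes in which individual points can be identified. Our setting is the one singled out in [8], where points cannot be identified but the clouds can still be aligned. We know of no earlier analysis of (2) in this regime.

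| Reference | Estimator | Regime | Result |
|---|---|---|---|
| [18] | PW | $d\ll\log n$, $\sigma\ll n^{-1/d}$ | almost exact matching |
| [8] | PW | $2\log n\le d\ll n/\log n$ | squared error $O(d\sigma^2)+o(d)$ |
| [8] | cone counts | $d,\sigma$ fixed | squared error $O(\sqrt\sigma)$ |
| Theorem 1 | PW | $d\ge3$, $\sigma>0$ fixed | Haar limit, risk $\to2d$ |
| Theorem 2 | best possible | $d\ge3$, $\sigma\le1$ fixed | risk $\asymp\sigma^{2d+4}$ |

*Random Euclidean matching.* Our intuition comes from the linearization of the matching cost proposed in [3] and developed in [1, 11]. Feng and Mordant [10] and Feng [9] study the fluctuations of this cost on the torus, where dimension four is critical. The same division between $d\le4$ and $d\ge5$ appears in our proof. Our question concerns the location of the minimum of a continuum of dependent matching costs, and we use no limit law for the cost.

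*Borrowed ideas.* We use the Gaussian matching rate of Ledoux and Zhu [14], Minty's parametrization of monotone sets [15], and Carlier's sharpened Fenchel-Young inequality [4]. Obtaining anti-concentration from undetectable perturbations follows the principle of Chatterjee [5]. Expanding the shuffled likelihood ratio in orthogonal polynomials is standard in database alignment [7], and its Gaussian limit comes from Dynkin and Mandelbaum [6]. The overall argument is a form of noise sensitivity [2].

### 1.2 Problem setting and metrics of performance

*Notations.* The dimension $d\ge3$ is fixed and $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the centered ball of radius $R$. The standard Gaussian measure and its density are both denoted by $\gamma$. A cloud $X$ has empirical measure $\mu_X$ and empirical process
$$\xi_X(f)=n^{-1/2}\sum_i\Big(f(x_i)-\int f\,d\gamma\Big).$$
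An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\nu})$ for every $\nu$. Implicit constants may depend on $d$ and on fixed radii and test functions.

*Normalization.* Let $\rho=(1+\sigma^2)^{-1/2}$. From now on we replace $Y$ by $\rho Y$. This leaves the minimizers of (2) unchanged and makes both clouds standard Gaussian. For a configuration $\omega=(X,Y)$, set
$$C_\omega(Q)=\min_{\pi}\sum_i|Qx_{\pi(i)}-y_i|^2 .$$
Its minimizer $\hat Q(\omega)$ is almost surely unique (Appendix A.1). We write $\mathbb P_0$ for the law of two *independent* standard Gaussian clouds. Under $\mathbb P_0$, rotation invariance of $Y$ shows that $\hat Q$ is Haar distributed conditionally on $X$.

*Performance metrics.* We use the two losses of [8]:
$$\ell^2(Q,Q')=\|Q-Q'\|_F^2,\qquad c^2(\pi,\pi')=\frac1n\sum_i|x_{\pi(i)}-x_{\pi'(i)}|^2 .$$
A uniformly random guess has expected loss $2d+o(1)$ in both.

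*Hermite statistics.* Let $\mathbf H_k$ be the vector of orthonormal Hermite polynomials of total degree $k$ on $\mathbb R^d$. It has $\binom{k+d-1}{d-1}\asymp k^{d-1}$ entries. For $Q\in\mathcal O(d)$ we have $\mathbf H_k(Qx)=Q^{(k)}\mathbf H_k(x)$, where the orthogonal matrix $Q^{(k)}$ is the $k$-th symmetric power of $Q$.

*Organization.* Section 2 states the two theorems. Section 3 gives the properties of $C_\omega$ behind the first one. All proofs are in the appendices.

## 2 Informational results

### 2.1 The Procrustes-Wasserstein estimator

Our main result says that, given enough data, the PW estimator forgets $Q^\star$ entirely.

**Theorem 1.** *Fix $d\ge3$ and $\sigma>0$. In model (1), $(Q^\star)^\top\hat Q$ converges in law to the Haar measure on $\mathcal O(d)$. Moreover,*
$$\mathbb E\,\ell^2(\hat Q,Q^\star)\to2d\qquad\text{and}\qquad\mathbb E\,c^2(\hat\pi,\pi^\star)\to2d .$$

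By a diagonal argument, the same holds along some sequence $\sigma_n\to0$. The condition $\sigma\to0$, sufficient for (2) in the high-dimensional regime of [8], is therefore insufficient in fixed dimension.

The following heuristic, which is not used in the proof, explains the result. Linearizing the transport problem suggests
$$C_\omega(Q)\approx\sum_{k\ge1}\frac1k\,\big|Q^{(k)}\xi_X(\mathbf H_k)-\xi_Y(\mathbf H_k)\big|^2 .$$
The two statistics of degree $k$ have correlation $\rho^k$, so the total signal is finite. The $Q$-dependent noise in degree $k$ has variance of order $k^{d-3}$, which is not summable. The minimizer thus fits accidental agreements between the clouds at fine scales.

The proof compares model (1) with $\mathbb P_0$. Up to a small error, the likelihood ratio depends only on finitely many smooth statistics of the clouds. These statistics can be shifted by smooth deformations of size $n^{-1/2}$, and we show that such deformations do not move $\hat Q$.

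### 2.2 The optimal risk

The failure is not caused by a lack of information. Let
$$\mathcal R_n(\sigma)=\inf_{\tilde Q}\ \sup_{Q^\star,\pi^\star}\ \mathbb E\,\ell^2(\tilde Q,Q^\star),$$
where the estimator may depend on $\sigma$.

**Theorem 2.** *For $d\ge3$ there are constants $c_1,c_2>0$, depending only on $d$, such that for all $\sigma\in(0,1]$,*
$$c_1\sigma^{2d+4}\le\liminf_n\mathcal R_n(\sigma)\le\limsup_n\mathcal R_n(\sigma)\le c_2\sigma^{2d+4}.$$

The upper bound is attained by maximizing
$$\sum_{k=1}^{k_1}\rho^k\big\langle Q^{(k)}\xi_X(\mathbf H_k),\,\xi_Y(\mathbf H_k)\big\rangle \tag{3}$$
for $k_1=k_1(d,\sigma)$ large enough. This is a kernel correlation criterion in the sense of [17]. It replaces the weights $1/k$ of the heuristic by $\rho^k$. In dimension three its risk is of order $\sigma^{10}$, while that of the PW estimator tends to $6$.

### 2.3 From $Q$ to $\pi$

In fixed dimension, an asymptotic identity relates the two losses.

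**Lemma 1.** *Let $\tilde Q$ be any $\mathcal O(d)$-valued estimator, and let $\tilde\pi$ be an optimal matching of $\tilde QX$ with $Y$. Then*
$$c^2(\tilde\pi,\pi^\star)-2d(1-\rho)-\rho\,\ell^2(\tilde Q,Q^\star)\to0\quad\text{in }L^1 .$$

In particular, (3) followed by one linear assignment has transport cost $O(\sigma^2)$.

## 3 Computational aspects

We now describe the objective $C_\omega$ near its minimum and draw a consequence for algorithms. Set
$$\alpha=\frac1{32d(2d+5)},\qquad e_n=n^{1/2-2/d-\alpha}.$$
Note that $e_n\to0$ for $d\le4$ and $e_n\to\infty$ for $d\ge5$.

### 3.1 Response to smooth deformations

View a matching $\pi$ as a set of edges $(x,y)\in X\times Y$. For a matrix field $A$, define
$$S_\pi(A)=\sum_{(x,y)\in\pi}(x-y)^\top A(y)(x-y).$$
We write $S(A)$ when $\pi$ is the optimal matching of $X$ with $Y$. The natural size of $S(A)$ is $n^{1-2/d}$, and at this scale it is deterministic.

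**Proposition 1.** *For every smooth compactly supported $A$, there are deterministic numbers $\bar S_n(A)$ such that $S(A)=\bar S_n(A)+O(n^{1-2/d-2\alpha})$ w.o.p. under $\mathbb P_0$.*

For $g\in C_c^\infty(\mathbb R^d)$, let $Y^g$ be the cloud with points $y_i+n^{-1/2}\nabla g(y_i)$. Proposition 1 determines the effect of this deformation on the whole objective.

**Proposition 2.** *Let $g$ be an $X$-measurable element of a fixed bounded subset of a finite-dimensional subspace of $C_c^\infty(\mathbb R^d)$. Under $\mathbb P_0$, w.o.p. there is a number $\kappa$ such that*
$$\sup_Q\big|C_{X,Y^g}(Q)-C_{X,Y}(Q)+2\xi_X(g\circ Q)-\kappa\big|\le e_n .$$

### 3.2 Isolation of the minimizer

For $\delta\in(0,1)$, define the gap
$$\Gamma_\delta(\omega)=\min_{\|Q-Q'\|\ge\delta}\max\{C_\omega(Q),C_\omega(Q')\}-\min C_\omega .$$
Every $Q$ with $C_\omega(Q)<\min C_\omega+\Gamma_\delta$ lies within distance $\delta$ of $\hat Q$.

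**Proposition 3.** *For every $\delta\in(0,1)$, $\Gamma_\delta/(1+e_n)\to\infty$ in $\mathbb P_0$-probability.*

The gap thus exceeds the perturbation in Proposition 2. This drives Theorem 1, and it also covers approximate minimizers.

**Corollary 1.** *Theorem 1 holds for every estimator $\check Q$ with $C_\omega(\check Q)-\min C_\omega=O_{\mathbb P}(1+e_n)$, together with its optimal matching.*

The alternating steps of the Ping-Pong algorithm of [8] decrease the objective (2). In our regime, such a method can succeed only if it does not solve (2) to this accuracy. We make no claim about the local minima at which it stops.

## Conclusion

In every fixed dimension $d\ge3$, the PW estimator is asymptotically uninformative at any positive noise level, although risk of order $\sigma^{2d+4}$ is achievable and optimal. Our argument does not cover $d\le2$. It also leaves open how fast $\sigma_n$ must vanish for (2) to succeed. The answer lies between the slowly vanishing sequences covered here and the rate $n^{-1/d}$ of [18].

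## A Useful results

Throughout the appendices $n$ is large, and
$$h=n^{-1/d},\qquad M=nh^2,\qquad\varepsilon=h^{1/8},\qquad\theta=\varepsilon^{1/(2d+5)}=n^{-4\alpha}.$$
Since $d\ge3$, we have $M\ge1/h$. Hence $\varepsilon^2\sqrt M$ and $\varepsilon^3M$ grow polynomially in $n$. Also $h^{2/(d+2)}\le\theta$.

### A.1 Uniqueness and regular configurations

Suppose $X$ has rank $d$ and its points have distinct norms. The function $Y\mapsto\max_{\pi,Q}\sum_i\langle Qx_{\pi(i)},y_i\rangle$ is convex, hence differentiable almost everywhere. Where it is differentiable, the maximizing array $(Qx_{\pi(i)})_i$ is unique, and this array determines $\pi$ and $Q$. So $\hat Q$ is almost surely unique. The optimal matching for a fixed $Q$ is almost surely unique for the same reason.

By [14, Theorem 1], $\mathbb E\,W_2^2(\mu_X,\gamma)\lesssim h^2$ for $d\ge3$. Call a configuration *regular* if each of its two clouds satisfies the following, for a large constant $C_0$.

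* Its empirical measure is within $W_2$-distance $C_0h$ of $\gamma$.
* All its points have norm at most $\log n$.
* Every ball of radius $h$ contains at most $\log n$ of its points.

The map $X\mapsto\sqrt n\,W_2(\mu_X,\gamma)$ is 1-Lipschitz. Gaussian concentration and binomial tail bounds therefore show that $\omega$ is regular w.o.p., both under $\mathbb P_0$ and in model (1). Regularity is preserved by rotating either cloud, and it implies $\max_QC_\omega(Q)\lesssim M$. We also use the elementary bound
$$\big|\|f\|_{L^2(\mu)}-\|f\|_{L^2(\gamma)}\big|\le\operatorname{Lip}(f)\,W_2(\mu,\gamma). \tag{4}$$

*Proof of Lemma 1.* By regularity, $\frac1n\sum_i|x_{\tilde\pi(i)}-\tilde Q^\top y_i|^2\to0$ in probability. By the law of large numbers, uniformly in $Q$,
$$\frac1n\sum_i|Q^\top y_i-x_{\pi^\star(i)}|^2\to2d-2\rho\operatorname{Tr}(Q^\top Q^\star)=2d(1-\rho)+\rho\,\ell^2(Q,Q^\star).$$
This gives convergence in probability. The bound $c^2\le\frac4n\sum_i|x_i|^2$ gives uniform integrability. ∎

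### A.2 A potential for the optimal matching

**Lemma 2.** *Suppose $\mu_X$ and $\mu_Y$ are within $W_2$-distance $O(h)$ of $\gamma$. Label an optimal matching as $(x_i,y_i)_{i\le n}$, and put $m_i=(x_i+y_i)/2$. There is a function $U$ whose gradient $F$ is 1-Lipschitz and satisfies $F(m_i)=(x_i-y_i)/2$, with the following properties.*

*(a) Put $a_i=4U(m_i)+2|F(m_i)|^2$ and $b_i=4U(m_i)-2|F(m_i)|^2$. Then*
$$\Delta_{ij}:=|x_i-y_j|^2-a_i+b_j\ge0,\qquad\Delta_{ii}=0 .$$

*(b) We have $\|F\|_{L^2(\gamma)}\lesssim h$. For fixed $R$, we have $\sup_{B_R}|F|\lesssim\theta$, and every optimal edge with an endpoint in $B_R$ has length $O(\theta)$.*

*(c) There is $\eta:\mathbb R^d\to[0,1]$ with $\sum_{u\in X\cup Y}\eta(u)^2\lesssim M$ such that, whenever $(x_i+y_j)/2\in B_3$,*
$$|x_i-y_j|^2\le8\Delta_{ij}+64\min\{\eta(x_i),\eta(y_j)\}^2 .$$

*Proof.* (a) By cyclical monotonicity and Rockafellar's theorem, there is a convex $\varphi:\mathbb R^d\to\mathbb R$ with $y_i\in\partial\varphi(x_i)$ for all $i$. Each $m\in\mathbb R^d$ can be written uniquely as $(u+v)/2$ with $v\in\partial\varphi(u)$. Set $F(m)=(u-v)/2$. Monotonicity of $\partial\varphi$ says exactly that $F$ is 1-Lipschitz.

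The Moreau envelope of $\varphi$ has value $\varphi(u)+|v|^2/2$ and gradient $v$ at the point $2m$. Hence $F=\nabla U$ for
$$U(m)=\tfrac12|m|^2-\tfrac12\varphi(u)-\tfrac14|v|^2 .$$
Substitution gives $a_i=|x_i|^2-2\varphi(x_i)$ and $b_j=2\varphi^*(y_j)-|y_j|^2$. Now take $m=(x_i+y_j)/2$ and apply the subgradient inequalities for $\varphi$ at $u$ and for $\varphi^*$ at $v$:
$$\tfrac12\Delta_{ij}=\varphi(x_i)+\varphi^*(y_j)-x_i\cdot y_j\ \ge\ -(x_i-u)\cdot(y_j-v)=\Big|\frac{x_i-y_j}2-F(m)\Big|^2. \tag{5}$$

(b) Since $|F(x_i)|\le|F(m_i)|+|x_i-m_i|=|x_i-y_i|$, inequality (4) gives the $L^2$ bound. For $z\in B_R$, put $t=\min\{|F(z)|,1\}$. Then $|F|\ge t/2$ on $B(z,t/2)$, so $t^{d+2}\lesssim h^2$. This gives the uniform bound.

If $|m|>R+1$, comparison with the radial projection of $m$ onto $B_{R+1}$ gives
$$|m\pm F(m)|\ge R+1-\sup_{B_{R+1}}|F|>R .$$
So an optimal edge with an endpoint in $B_R$ has its midpoint in $B_{R+1}$, and its length is $O(\theta)$.

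(c) Set $\eta(x)=\sup_{m\in B_3}\big(|F(m)|-|m-x|/4\big)_+$. Let $l=|x_i-y_j|$, and let $m$ be the midpoint of $x_i$ and $y_j$. If $|F(m)|\le l/4$, then (5) gives $\Delta_{ij}\ge l^2/8$. Otherwise both $\eta(x_i)$ and $\eta(y_j)$ are at least $l/8$.

If $m\in B_3$ and $t=|F(m)|>|m-x|/4$, then $|F|\ge t/2$ on $B(m,t/2)\subset B(x,5t)\cap B_4$. So $\eta$ is at most a constant times the Hardy-Littlewood maximal function of $|F|\mathbf 1_{B_4}$. The maximal inequality gives $\|\eta\|_{L^2(\gamma)}\lesssim h$. As $\eta$ is Lipschitz, (4) concludes the proof. ∎

### A.3 Hermite polynomials and deformations

Telescoping the tensor power gives $\|Q^{(k)}-Q'^{(k)}\|\le k\|Q-Q'\|$. Let $K\ge2$ and $q=1-1/K$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Q$. The generating function of symmetric powers gives
$$t_K(Q):=K^{-d}\sum_{k\ge0}q^k\operatorname{Tr}Q^{(k)}=\frac{K^{-d}}{\det(I-qQ)}=\prod_{j=1}^d\big(1+qK^2|1-\lambda_j|^2\big)^{-1/2}. \tag{6}$$
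Note that $\max_j|1-\lambda_j|=\|Q-I\|$. We also use hypercontractivity [13]: a polynomial of degree two in Gaussian variables has $L^\nu$ norm at most $C_\nu$ times its $L^2$ norm.

Let $\mathsf Lg=\operatorname{div}\nabla g-x\cdot\nabla g$, so that $\mathsf L\mathbf H_k=-k\mathbf H_k$. Let $\zeta_R=\zeta_1(\cdot/R)$, where $\zeta_1\in C_c^\infty$ is radial and equals 1 on $B_1$. Let $\mathcal T$ be the set of functions $\zeta_RP$ with $R\ge1$ and $P$ a polynomial. Since $\mathsf L(\zeta_RP)\to\mathsf LP$ in $L^2(\gamma)$, the set $\mathsf L\mathcal T$ is dense in the space $L^2_0(\gamma)$ of centered functions.

For $g\in C_c^\infty$, a change of variables shows that each point of $Y^g$ has density
$$j_g=1-n^{-1/2}\mathsf Lg+O(1/n)$$
with respect to $\gamma$, uniformly on $\mathbb R^d$. The density of $Y^g$ is $\Lambda_g(Y)=\prod_ij_g(y_i)$. Since $\int j_g\,d\gamma=1$, for each integer $\nu\ge1$,
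$$\mathbb E_0\Lambda_g^\nu\to\exp\Big(\tbinom\nu2\|\mathsf Lg\|_{L^2(\gamma)}^2\Big), \tag{7}$$
uniformly on bounded subsets of a finite-dimensional space of functions $g$.

## B Proof of Proposition 1

Fix $R$ large enough that $B_R$ contains the supports of the test functions used below. The *flux* of a matching against a vector field $w$ is
$$J(w)=\sum_{(x,y)}w(x)\cdot(y-x).$$
Call a matching *balanced* if its cost is $O(M)$ and
$$|J(w)|\lesssim\varepsilon nh\,\|w\|_{C^{d+4}}\quad\text{for all smooth }w\text{ supported in }B_R .$$
We use this notion with finitely many choices of the implicit constants.

***Step 1: the optimal matching is balanced w.o.p.*** First fix a smooth $w$ supported in $B_{R+1}$ with $\|w\|_{C^3}\le1$. Let $(P_t)$ be the Ornstein-Uhlenbeck semigroup, and put
$$\phi=-\int_0^\infty P_t(\operatorname{div}w-x\cdot w)\,dt,\qquad v=w-\nabla\phi .$$
Since $\nabla^kP_t=e^{-kt}P_t\nabla^k$, both $\nabla\phi$ and $\nabla^2\phi$ are bounded by a constant. Moreover $\mathsf L\phi=\operatorname{div}w-x\cdot w$, so $\operatorname{div}(\gamma v)=0$. The flow $\Phi_\tau$ of the bounded Lipschitz field $v$ therefore preserves $\gamma$.

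Taylor's formula and Gaussian concentration give, w.o.p.,
$$J(\nabla\phi)=\sum_i\phi(y_i)-\sum_i\phi(x_i)+O(M)=O(\sqrt n\log n+M)=O(\varepsilon nh).$$
Using the optimal matching of $(X,Y)$ as a competitor for $(\Phi_\tau X,Y)$ gives
$$C_{\Phi_\tau X,Y}(I)\le C_{X,Y}(I)-2\tau J(v)+O(n\tau^2).$$
The two costs have the same law, and the square root of the cost is a $\sqrt2$-Lipschitz function of the configuration. So w.o.p. they differ by $O(\sqrt M\log n)=O(\varepsilon^2M)$. Taking $\tau=\pm\varepsilon h$ yields $|J(v)|\lesssim\varepsilon nh$. Thus $|J(w)|\lesssim\varepsilon nh$ w.o.p., with constants uniform in $w$.

For general $w$ supported in $B_R$, expand $w$ in a Fourier series on a cube containing $B_{R+1}$. Multiply the series by a cutoff that equals 1 on $B_R$ and is supported in $B_{R+1}$. By a union bound, w.o.p. each resulting mode of frequency $|l|\le n$ has flux $O(\varepsilon nh(1+|l|)^3)$. For $|l|>n$ the same estimate follows from the trivial bound $O(nh)$. The Fourier coefficients are $O((1+|l|)^{-d-4}\|w\|_{C^{d+4}})$, so summing over $l$ proves the claim.

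***Step 2: local optimality.*** Let $\omega$ be regular. Suppose that its optimal matching $\pi$ and another matching $\pi'$ are both balanced. We claim that, for fixed $\chi\ge0$ in $C_c^\infty(B_R)$,
$$S_{\pi'}(\chi I)\ge S_\pi(\chi I)-O(\theta M). \tag{8}$$

Apply Lemma 2, adding a constant to $U$ so that it has Lebesgue mean zero on $B_{R+3}$. On this ball $|U|\lesssim\theta$, and $\|U\|_{L^2}\lesssim h$ by the Poincaré inequality. Let $\zeta$ be a smooth cutoff that equals 1 on $B_{R+1}$ and is supported in $B_{R+2}$. Put $a_i'=\zeta(x_i)a_i$.

For $y_j\in B_R$ and all $i$, we have $|x_i-y_j|^2\ge a_i'-b_j$, with equality for $i=j$. Indeed, if $x_i\in B_{R+1}$ this is Lemma 2(a). Otherwise $i\ne j$ by Lemma 2(b), the left side is at least 1, and the right side is $o(1)$. Writing $y_i'$ for the partner of $x_i$ in $\pi'$, we obtain
$$S_{\pi'}(\chi I)-S_\pi(\chi I)\ge\sum_ia_i'\big(\chi(y_i')-\chi(x_i)\big)-\sum_ia_i'\big(\chi(y_i)-\chi(x_i)\big). \tag{9}$$

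Let $U_\theta$ be the convolution of $U$ with a standard mollifier of radius $\theta$, and put $V=4\zeta U_\theta$. The function $\zeta(U-U_\theta)$ has Lipschitz constant $O(\theta)$ and $L^2(\gamma)$ norm $O(\theta h)$. Also $a_i-4U(x_i)=O(|x_i-y_i|^2)$. By (4) and Lemma 2(b),
$$\sum_i|a_i'-V(x_i)|^2\lesssim\theta^2M .$$
By Cauchy-Schwarz, replacing $a_i'$ by $V(x_i)$ in (9) costs $O(\theta M)$.

After this replacement, each sum in (9) equals the flux of the corresponding matching against $V\nabla\chi$, up to $O(\|V\|_\infty M)$. We have $\|V\|_\infty\lesssim h\theta^{-d}\le\theta$ and $\|V\|_{C^{d+4}}\lesssim h\theta^{-2d-4}$. Both fluxes are therefore $O(\varepsilon\theta^{-2d-4}M)=O(\theta M)$. This proves (8).

***Step 3: scalar fields.*** Let $\mathcal G$ be the set of regular configurations whose optimal matching is unique and balanced. It has overwhelming probability. Let $\omega,\omega'\in\mathcal G$ be at Euclidean distance at most $\log n$ in $\mathbb R^{2nd}$, and apply the optimal permutation of $\omega'$ to $\omega$.

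The resulting matching has cost $O(M)$. Its flux changes by $O(\sqrt n\log n\,\|w\|_{C^1})$, so it is still balanced. Its value of $S(\chi I)$ changes by
$$O\big(\sqrt M\log n+\varepsilon M+\varepsilon^{-2}\log^4n\big)=O(\theta M).$$
The first term comes from the change of edge lengths. The other two come from the change of weights $\chi(y)$, since at most $\varepsilon^{-2}\log^2n$ points move by more than $\varepsilon$.

By (8) and symmetry, the values of $S(\chi I)$ at $\omega$ and $\omega'$ differ by $O(\theta M)$. Consider the two subsets of $\mathcal G$ on which $S(\chi I)$ is at most, and at least, its median. Each has probability at least $1/3$. By Gaussian isoperimetry, w.o.p. $\omega$ is within distance $\log n$ of both. Hence w.o.p. $S(\chi I)$ is within $O(\theta M)$ of its median. By linearity, the proposition holds for $A=\chi I$ with $\chi$ of any sign.

***Step 4: matrix fields.*** Let $u$ be a smooth compactly supported divergence-free field. The flow $\Phi_\tau$ of $v=u/\gamma$ preserves $\gamma$, so $\omega^\tau=(\Phi_\tau X,\Phi_\tau Y)$ has law $\mathbb P_0$.

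Carry the optimal matching of $\omega$ to $\omega^\tau$. Its flux against $w$ is
$$J\big((\nabla\Phi_\tau)^\top\,w\circ\Phi_\tau\big)+O(M\|w\|_\infty),$$
so it is balanced for $|\tau|\le1$. Apply (8) to $\omega^\tau$, and Step 3 to both $\omega$ and $\omega^\tau$. For $\chi\ge0$ and $\tau=\pm\sqrt\theta$, w.o.p.
$$\sum_i\chi(\Phi_\tau y_i)\,|\Phi_\tau x_i-\Phi_\tau y_i|^2\ge S(\chi I)-O(\theta M).$$
The edges that contribute have length $O(\theta)$, so the left side equals
$$S(\chi I)+\tau S\big((v\cdot\nabla\chi)I+2\chi\nabla v\big)+O(\theta M).$$
Using both signs of $\tau$ gives $S((v\cdot\nabla\chi)I+2\chi\nabla v)=O(\sqrt\theta M)$. Note that $\sqrt\theta M=n^{1-2/d-2\alpha}$.

Now $\nabla v=(\nabla u+ux^\top)/\gamma$. By Step 3 and linearity, the proposition holds for $A=\chi(\nabla u+ux^\top)$, for every $\chi\in C_c^\infty$.

On the support of $\chi$, we may take $u$ to be any divergence-free affine field: write that field as the divergence of an antisymmetric matrix field, and cut off the latter. Constant fields $u$ give, by linearity, every $A=wx^\top$ with $w$ a smooth compactly supported vector field. Taking $u=Bx$ then gives $A=\chi B$ for every traceless matrix $B$. Together with scalar fields, these span all smooth compactly supported matrix fields. ∎

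## C Proof of Proposition 2

Put $t=n^{-1/2}$ and $D_g(x,y)=g(x)-g(y)-\nabla g(y)\cdot(x-y)$. For any matching of $QX$ with $Y$, deforming $Y$ changes its cost by exactly
$$-2t\sum_ig(Qx_i)+2t\sum_ig(y_i)+t^2\sum_i|\nabla g(y_i)|^2+2t\sum_{(x,y)}D_g(x,y). \tag{10}$$
The difference $C_{X,Y^g}(Q)-C_{X,Y}(Q)$ lies between the values of (10) for the optimal matchings of $(QX,Y)$ and of $(QX,Y^g)$.

Fix $Q$. The first of these configurations has law $\mathbb P_0$. By (7), the second has a density that is bounded in $L^2(\mathbb P_0)$. Hence w.o.p. both are regular and satisfy Proposition 1. We apply that proposition to the Hessians of a basis of the finite-dimensional space, and extend $\bar S_n$ linearly.

The term $D_g(x,y)$ vanishes unless an endpoint lies in the support of $g$. For both matchings, such edges have length $O(\theta)$ by Lemma 2(b). Taylor's formula gives, for both matchings,
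$$2\sum_{(x,y)}D_g(x,y)=\bar S_n(\nabla^2g)+O(\sqrt\theta M).$$
For the second matching we have also replaced $y$ by its deformed position, at cost $O(tM+\sqrt M)$.

So both values of (10) equal $-2\xi_X(g\circ Q)+\kappa+O(n^{-\alpha}e_n)$, where $\kappa$ does not depend on $Q$. On regular configurations, all the functions of $Q$ in the statement have Lipschitz constants polynomial in $n$. A union bound over a polynomially fine net of $\mathcal O(d)$ finishes the proof. ∎

## D Proof of Proposition 3

Fix $\delta$ and write $\Gamma=\Gamma_\delta$. We construct perturbations that are hard to detect and that create a gap of a prescribed size. Since many different sizes are possible, the original gap is unlikely to be small.

### D.1 An isolation lemma

**Lemma 3.** *Let $s,b>0$ and $L\ge1$, with $2Lb<\delta$. Let $\omega\sim\mathbb P_0$ be coupled with a configuration $\omega'$, and put $D=C_{\omega'}-C_\omega$. Suppose that an event $\mathcal E$ satisfies the following.*

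*(W1) On $\mathcal E$, we have $\max D-\min D\le Ls$, and $D(Q')-D(Q)>s$ whenever $\|Q-I\|\le b$ and $\|Q'-I\|\ge Lb$.*

*(W2) For every measurable set $\mathcal A$, we have $\mathbb P(\mathcal E,\ \omega'\in\mathcal A)\le L\,\mathbb P_0(\mathcal A)$.*

*Then, with a constant depending only on $L$ and $d$,*
$$\mathbb P_0(\Gamma\le s)\lesssim\mathbb P_0\big(s<\Gamma\le(L+1)s\big)+b^{-d^2}\,\mathbb P(\mathcal E^c).$$

*Proof.* Suppose that $\mathcal E$ holds, $\|\hat Q(\omega)-I\|\le b$, and $\Gamma(\omega)\le s$. Every $Q'$ with $\|Q'-I\|\ge Lb$ then satisfies
$$C_{\omega'}(Q')>C_{\omega'}(\hat Q(\omega))+s .$$
Thus $\|\hat Q(\omega')-I\|<Lb$. Any two matrices at distance at least $\delta$ include such a $Q'$, so $\Gamma(\omega')>s$. The oscillation bound gives $\Gamma(\omega')\le(L+1)s$.

Rotating $Y$ rotates $\hat Q$ and leaves $\Gamma$ unchanged. So under $\mathbb P_0$, $\hat Q$ is Haar distributed and independent of $\Gamma$. Let $\mathrm{vol}(b)\asymp b^{d(d-1)/2}$ be the Haar measure of a ball of radius $b$. By (W2),
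$$\mathrm{vol}(b)\,\mathbb P_0(\Gamma\le s)\le\mathbb P(\mathcal E^c)+L\,\mathrm{vol}(Lb)\,\mathbb P_0\big(s<\Gamma\le(L+1)s\big).$$
Dividing by $\mathrm{vol}(b)$ proves the lemma. ∎

### D.2 Dimensions three and four

Here $e_n\to0$, and a smooth deformation suffices. Fix a large integer $K$ and a number $s\in[1,K^{1/4}]$. With $q=1-1/K$ and $\xi_k=\xi_X(\zeta_R\mathbf H_k)$, define
$$g=sK^{-d}\sum_{k=1}^{K^2}q^k\langle\xi_k,\zeta_R\mathbf H_k\rangle,\qquad Z(Q)=K^{-d}\sum_{k=1}^{K^2}q^k\langle\xi_k,Q^{(k)}\xi_k\rangle .$$
As $\zeta_R$ is radial, $\xi_X(g\circ Q)=sZ(Q)$.

***Step 1: three conditions on $X$.*** Consider the conditions
$$\sum_k|\xi_k|^2<K^{3d},\qquad\sup_Q|Z(Q)-t_K(Q)|<\tfrac1{50},\qquad\|\mathsf Lg\|_{L^2(\gamma)}^2<K^{-1/4}. \tag{11}$$
Let $n\to\infty$ and then $R\to\infty$. The $\xi_k$ converge in law to independent standard Gaussian vectors, and $\mathsf L(\zeta_R\mathbf H_k)\to-k\mathbf H_k$. In this limit:

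* The sum $\sum_k|\xi_k|^2$ has mean $O(K^{2d})$.
* The variable $Z(Q)$ has variance $O(K^{-d})$, and $\sup_Q|\mathbb EZ(Q)-t_K(Q)|\to0$ as $K\to\infty$.
* The quantity $\|\mathsf Lg\|^2$ has mean $\lesssim s^2K^{-2d}\sum_kq^{2k}k^{d+1}\lesssim s^2K^{2-d}\le K^{-1/2}$.

Under the first condition in (11), $Z-t_K$ has a Lipschitz constant polynomial in $K$. Hypercontractivity and a union bound over a net show that, in the limit, (11) fails with probability $O(K^{-\nu})$ for every $\nu$. So for suitable $R=R(K)$ and all large $n$, it fails with probability $O(K^{-d^2-1})$. When it fails, we reset $g=0$.

***Step 2: the coupling.*** Let $\omega'=(X,Y^g)$. Let $\mathcal E$ be the event that (11) holds, that the conclusion of Proposition 2 holds, and that $\Lambda_g(Y^g)\le2$. The last condition gives (W2).

By (7) and Markov's inequality with $\nu=\lfloor K^{1/8}\rfloor$,
$$\limsup_n\mathbb P\big(\Lambda_g(Y^g)>2\big)\le2^{-\nu}\exp\Big(\tbinom{\nu+1}2K^{-1/4}\Big)\lesssim2^{-\nu}.$$
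Hence $\limsup_n\mathbb P(\mathcal E^c)\lesssim K^{-d^2-1}$.

Take $b=1/(dK)$ and $L=6d$. By (6), $t_K(Q)\ge e^{-1/(2d)}>0.84$ if $\|Q-I\|\le b$, and $t_K(Q)\le19^{-1/2}<0.23$ if $\|Q-I\|\ge Lb$. On $\mathcal E$ we have $D=\kappa-2sZ+o(1)$ uniformly. Since $2(0.84-0.23-0.04)>1$ and $0\le t_K\le1$, (W1) holds.

***Step 3: summing over scales.*** Fix $s_0\ge1$. Apply Lemma 3 to each $s=s_0(L+1)^j\le K^{1/4}$. The number of these values is of order $\log K$, and the intervals $(s,(L+1)s]$ are disjoint. Averaging gives
$$\limsup_n\mathbb P_0(\Gamma\le s_0)\lesssim\frac1{\log K}+\frac1K .$$
Letting $K\to\infty$ proves the proposition for $d\in\{3,4\}$.

### D.3 Dimensions five and higher

Now the gap must be polynomially large, so we perturb at the scale $h$ of the spacing between points. Let $N$ be a large constant, chosen in Step 3, and put $r=Nh$. For an integer $p$ with $n^{1/2-\alpha/2}\le p\le n^{1/2-\alpha/4}$, put $s=ph^2$. Then $s\ge n^{\alpha/2}e_n$, which grows polynomially. In this subsection, constants depend on $N$ only when written $O_N$.

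Fix a nonzero radial $\psi\in C_c^\infty(B_1)$ with $\|\nabla^2\psi\|\le1/24$, and set $f_z(x)=r^2\psi((x-z)/r)$. Independently of $\omega$, draw centers $z_1,\dots,z_p$ independently and uniformly in $B_1$, conditioned on being more than $2r$ apart. The conditioning event has probability $1-O(p^2r^d)\to1$. So any statement that holds w.o.p. for independent centers still holds w.o.p. after conditioning.

Let $f=\sum_af_{z_a}$. Define $\omega'$ by applying the map $x\mapsto x+\nabla f(x)$ to both clouds.

***Step 1: the perturbation is hard to detect.*** Let $j_z$ be the density, with respect to $\gamma$, of the image of $\gamma$ under $x\mapsto x+\nabla f_z(x)$. It is bounded by a constant and equals 1 outside $B(z,r)$. Put
$$\Lambda_z(\omega)=\prod_{u\in X\cup Y}j_z(u),$$
and let $\bar\Lambda$ be the average of $\Lambda_z$ over $z\in B_1$. Given the centers, $\omega'$ has density $\prod_a\Lambda_{z_a}$ with respect to $\mathbb P_0$. Its unconditional density is therefore at most $2\bar\Lambda^p$. So (W2) holds with $L\ge2e$, provided that $\mathcal E$ includes the condition
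$$\bar\Lambda(\omega')\le1+1/p. \tag{12}$$

We check that (12) holds w.o.p. Given the centers, the $2n$ points of $\omega'$ are independent with bounded densities. Hence
$$\mathbb E\Lambda_z(\omega')^\nu\le(1+C^\nu r^d)^{2n}=O_{N,\nu}(1).$$
Moreover $\mathbb E\Lambda_z(\omega')=1$ unless $z$ is within $2r$ of a center. Thus $\mathbb E\bar\Lambda(\omega')\le1+O_N(p/n)=1+o(1/p)$.

Resampling one point changes $\Lambda_z$ only for $z$ within $r$ of its old or new position. Condition on these two positions and apply Minkowski's inequality. The change in $\bar\Lambda$ then has $L^\nu$ norm $O_{N,\nu}(1/n)$. By Burkholder's martingale inequality, $\bar\Lambda-\mathbb E\bar\Lambda$ has $L^\nu$ norm $O_{N,\nu}(n^{-1/2})$. Since $1/p\ge n^{-1/2+\alpha/4}$, (12) holds w.o.p.

***Step 2: deterministic bounds on $D(Q)$.*** Fix a regular $\omega$ and a matrix $Q$. Put
$$\phi_a=f_{Qz_a}-f_{z_a},\qquad\phi=\sum_a\phi_a,\qquad\Omega=\bigcup_a\big(B(z_a,r)\cup B(Qz_a,r)\big).$$
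The points of $QX$ move by $\nabla(f+\phi)$, and those of $Y$ move by $\nabla f$. Both $f+\phi$ and $f$ have Hessians bounded by $1/24$.

Let $\iota(x,y)$ be the resulting change in $|x-y|^2$, for $x\in QX$ and $y\in Y$. It equals
$$2(x-y)\cdot\nabla(f+\phi)(x)-2(x-y)\cdot\nabla f(y)+|\nabla\phi(x)+\nabla f(x)-\nabla f(y)|^2 .$$
Taylor's formula gives
$$\tfrac12|\nabla\phi(x)|^2-E\le\iota(x,y)-2\big(\phi(x)-\phi(y)\big)\le2|\nabla\phi(x)|^2+E, \tag{13}$$
where $E=\frac18|x-y|^2$ if $x$ or $y$ lies in $\Omega$, and $E=0$ otherwise.

Take $\Delta$ and $\eta$ from Lemma 2 applied to $(QX,Y)$. They do not depend on the centers. Set
$$\mathcal Z=\sum_i\big(\phi(Qx_i)-\phi(y_i)\big),\qquad\mathcal P=\sum_i|\nabla\phi(Qx_i)|^2,\qquad\mathcal H=\sum_{u\in(QX\cup Y)\cap\Omega}\eta(u)^2 .$$

Lemma 2(b) applies both before and after the perturbation, since each point moves by at most $r$. So in both optimal matchings, the edges with an endpoint in $\Omega$ have length $o(1)$. Lemma 2(c) then gives $\sum E\le\sum\Delta_{ij}+8\mathcal H$ along either matching. Along any matching, $\sum\Delta_{ij}$ is exactly its unperturbed cost minus $C_\omega(Q)$.

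Sum (13) along the new optimal matching for a lower bound, and along the old one for an upper bound. We obtain
$$\tfrac12\mathcal P-8\mathcal H\le D(Q)-2\mathcal Z\le2\mathcal P+8\mathcal H. \tag{14}$$

***Step 3: averaging over the centers.*** The following estimates hold w.o.p. over the centers, uniformly in $Q$ and in regular $\omega$.

The quantity $\mathcal H$ is at most a sum of $p$ independent nonnegative terms. Each is $O_N(\log n)$ and has mean $O(r^dM)=O(N^dh^2)$. Since $s$ grows polynomially, the Chernoff bound gives $\mathcal H\lesssim N^ds$.

The quantity $\mathcal Z$ is a sum of $p$ independent terms of size $O_N(h^2\log n)$. They are centered because $Qz_a$ and $z_a$ have the same law. Hoeffding's inequality gives $|\mathcal Z|\le s$.

In $\mathcal P$, cross terms arise only from pairs $a\ne a'$ with $|Qz_a-z_{a'}|\le2r$. Reveal the centers in order. Each forms such a pair with an earlier center with conditional probability $O(pr^d)$. As $p^2r^d\to0$, w.o.p. this happens at most $\log n$ times. By separation, each center belongs to $O(1)$ such pairs. The cross terms therefore total $O_N(h^2\log^2n)$. Hoeffding's inequality then gives
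$$|\mathcal P-p\,\beta(Q)|\le s,\qquad\text{where }\ \beta(Q)=\mathbb E_{z_1}\sum_i|\nabla\phi_1(Qx_i)|^2$$
and $z_1$ is uniform in $B_1$.

Since $|\nabla\phi_1|\le\min\{r,\|Q-I\|\}$, we have $\beta(Q)\lesssim N^d\min\{r,\|Q-I\|\}^2$.

Now suppose $\|Q-I\|\ge8r$, and let $e$ be a top right singular vector of $Q-I$. By regularity, a fixed positive fraction of the $x_i$ lie in $B_{1/2}$ and satisfy $|x_i\cdot e|>1/4$. For these points $|Qx_i-x_i|>2r$. So if $z_1\in B(x_i,r)$, then $\nabla f_{z_1}(Qx_i)=0$, and
$$|\nabla\phi_1(Qx_i)|=r\,\big|\nabla\psi\big((x_i-z_1)/r\big)\big| .$$
Integrating over $z_1$ gives $\beta(Q)\gtrsim nr^{d+2}=N^{d+2}h^2$.

Insert these estimates in (14). There are constants $c,C>0$, independent of $N$, such that
$$\begin{aligned}|D(Q)|&\le CN^{d+2}s&&\text{for all }Q,\\ D(Q)&\le CN^ds&&\text{if }\|Q-I\|\le h,\\ D(Q)&\ge(cN^2-C)N^ds&&\text{if }\|Q-I\|\ge8Nh .\end{aligned}$$
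The function $D$ is $O(n)$-Lipschitz. A union bound over polynomially fine nets of these three sets makes the bounds simultaneous in $Q$, after increasing $C$.

Choose $N$ with $cN^2>2C+1$. Then (W1) holds w.o.p., with $b=h$ and a large integer constant $L$. Let $\mathcal E$ be the intersection of this event with (12).

***Step 4: summing over scales.*** Put $p_0=\lceil n^{1/2-\alpha/2}\rceil$, and apply Lemma 3 to each $p=p_0(L+1)^j\le n^{1/2-\alpha/4}$. The number of these values is of order $\log n$, and the intervals $(s,(L+1)s]$ are disjoint. Since $\mathcal E$ holds w.o.p.,
$$\mathbb P_0\big(\Gamma\le n^{\alpha/2}e_n\big)=O_N(1/\log n).$$
This proves the proposition for $d\ge5$. ∎

## E Proof of Theorem 1 and Corollary 1

By equivariance we take $Q^\star=I$. Since $\hat Q$ does not depend on the labels, we may take $\pi^\star$ uniformly random. Let $\Theta$ be a continuous function on $\mathcal O(d)$ with Haar mean zero. We must show that $\mathbb E\,\Theta(\hat Q)\to0$.

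***Step 1: smooth deformations do not move $\hat Q$.*** Fix $g\in\mathcal T$. The functions $g\circ Q$ form a bounded subset of a finite-dimensional space, so $\sup_Q|\xi_X(g\circ Q)|=O_{\mathbb P}(1)$. By Proposition 2, the oscillation of $C_{X,Y^g}-C_{X,Y}$ is $O_{\mathbb P}(1+e_n)$. Proposition 3 then gives
$$\hat Q(X,Y^g)-\hat Q(X,Y)\to0\quad\text{in }\mathbb P_0\text{-probability}. \tag{15}$$

***Step 2: expanding the likelihood ratio.*** Let $(H_\beta)_{\beta\in\mathbb N^d}$ be the orthonormal Hermite basis. For a multiset $\mathbf m=\{\beta_1,\dots,\beta_k\}$ of $k\le n$ nonzero indices, put $|\mathbf m|=\sum_j|\beta_j|$. Let $G_{\mathbf m}(X)$ be the symmetrization of $\prod_jH_{\beta_j}(x_j)$, normalized in $L^2$. These functions form an orthonormal basis of the symmetric functions in $L^2(\gamma^{\otimes n})$.

Adding the noise multiplies $H_\beta$ by $\rho^{|\beta|}$ in conditional expectation, and shuffling projects onto symmetric functions. So the density of the planted law with respect to $\mathbb P_0$ is
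$$\mathcal L_n(X,Y)=\sum_{\mathbf m}\rho^{|\mathbf m|}G_{\mathbf m}(X)G_{\mathbf m}(Y). \tag{16}$$
Summing over multisets of all sizes gives
$$\sum_{\mathbf m}\rho^{2|\mathbf m|}=\prod_{\beta\ne0}\big(1-\rho^{2|\beta|}\big)^{-1}<\infty .$$
Thus $\mathcal L_n$ is bounded in $L^2(\mathbb P_0)$, and (16) converges in $L^2(\mathbb P_0)$ uniformly in $n$. It therefore suffices to prove, for each fixed $\mathbf m$, that
$$\langle u_n,G_{\mathbf m}\rangle\to0,\qquad\text{where }\ u_n(Y)=\mathbb E_0\big[\Theta(\hat Q)\,G_{\mathbf m}(X)\,\big|\,Y\big].$$
The function $u_n$ is symmetric and bounded by $\|\Theta\|_\infty$.

***Step 3: deformations determine all coefficients.*** For $g\in\mathcal T$, Cauchy-Schwarz and (15) give
$$\langle u_n,\Lambda_g\rangle=\mathbb E_0\big[\Theta(\hat Q(X,Y^g))\,G_{\mathbf m}(X)\big]=\mathbb E_0\big[\Theta(\hat Q(X,Y))\,G_{\mathbf m}(X)\big]+o(1).$$
The last expectation is zero, because $\hat Q$ is Haar distributed given $X$. So $\langle u_n,\Lambda_g\rangle\to0$.

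Let $\mathcal F=\bigoplus_{k\ge0}L_0^2(\gamma)^{\odot k}$ be the symmetric Fock space, where the $k$-th summand carries the norm of $L^2(\gamma^{\otimes k})$. The Hoeffding decomposition embeds the symmetric functions of $Y$ isometrically in $\mathcal F$, through
$$\binom nk^{-1/2}\sum_{i_1<\dots<i_k}v(y_{i_1},\dots,y_{i_k})\ \longmapsto\ v .$$
The image of $G_{\mathbf m}$ does not depend on $n$.

Put $f_n=\sqrt n(j_g-1)$, which converges to $f=-\mathsf Lg$ in $L_0^2(\gamma)$. The image of $\Lambda_g$ is
$$\Big(\tbinom nk^{1/2}n^{-k/2}f_n^{\otimes k}\Big)_{k\ge0},$$
and it converges in $\mathcal F$ to the exponential vector $(f^{\otimes k}/\sqrt{k!})_{k\ge0}$, by dominated convergence.

Exponential vectors depend continuously on $f$ and span a dense subspace of $\mathcal F$ [13]. Since $\mathsf L\mathcal T$ is dense in $L_0^2(\gamma)$, those with $f\in-\mathsf L\mathcal T$ already span a dense subspace. The images of $u_n$ are bounded, and their inner product with each of these vectors tends to zero. So they converge weakly to zero. In particular $\langle u_n,G_{\mathbf m}\rangle\to0$.

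***Step 4: conclusion.*** We have shown that $\hat Q$ converges in law to the Haar measure. As $\ell^2$ is bounded and continuous, $\mathbb E\,\ell^2(\hat Q,I)\to2d$. Lemma 1 then gives $\mathbb E\,c^2(\hat\pi,\pi^\star)\to2d$.

Since $\mathcal L_n$ is bounded in $L^2(\mathbb P_0)$, Proposition 3 also holds in the planted model. An estimator $\check Q$ as in Corollary 1 therefore satisfies $\check Q-\hat Q\to0$ in probability, and the same conclusions follow for it. ∎

## F Proof of Theorem 2

Put $K=1+\sigma^{-2}\ge2$. Then $q=1-1/K=\rho^2$ and $K^{-d-2}\asymp\sigma^{2d+4}$. Let $\mathbb G_Q$ be the law of the sequence $(\xi_k,\xi_k')_{k\ge1}$ given by
$$\xi_k'=\rho^kQ^{(k)}\xi_k+\sqrt{1-q^k}\,w_k,$$
where all $\xi_k$ and $w_k$ are independent standard Gaussian vectors. By the central limit theorem, any finite number of the pairs $(\xi_X(\mathbf H_k),\xi_Y(\mathbf H_k))$ converge jointly in law to their counterparts under $\mathbb G_{Q^\star}$. We will use
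$$\|Q^{(k)}-Q'^{(k)}\|_F^2\lesssim k^{d+1}\|Q-Q'\|^2. \tag{17}$$

***Step 1: upper bound.*** By equivariance take $Q^\star=I$. Under $\mathbb G_I$, the series
$$T(Q)=\sum_{k\ge1}\rho^k\langle Q^{(k)}\xi_k,\xi_k'\rangle$$
converges uniformly almost surely. By (6),
$$\mathbb ET(I)-\mathbb ET(Q)=K^d\big(1-t_K(Q)\big)\gtrsim K^d\min\{1,K\|Q-I\|\}^2 .$$

Put $\bar T=T-\mathbb ET$. By (17), the increment $\bar T(Q)-\bar T(Q')$ has variance $O(K^{d+2}\|Q-Q'\|^2)$. Fix $\nu=d^2+2d+4$. A ball of radius $u$ in $\mathcal O(d)$ is covered by $O(2^{jd^2})$ balls of radius $2^{-j}u$. Hypercontractivity and dyadic chaining therefore give
$$\Big\|\sup_{\|Q-I\|\le u}|\bar T(Q)-\bar T(I)|\Big\|_{L^\nu}\lesssim K^{d/2+1}u .$$

Let $u_*$ be the largest distance from $I$ to a maximizer of $T$. For $u\le1/K$, Markov's inequality gives
$$\mathbb P(u/2<u_*\le u)\lesssim\big(K^{-d/2-1}/u\big)^\nu,\qquad\mathbb P(u_*>1/K)\lesssim K^{-\nu(d/2-1)}\le K^{-d-2}.$$
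Summing over dyadic values of $u$ yields $\mathbb E u_*^2\lesssim K^{-d-2}$.

The quantity $u_*$ is a bounded upper semicontinuous function of $T$ for the uniform norm. The criterion (3) converges in law to $T$ as $n\to\infty$ and then $k_1\to\infty$. By the portmanteau theorem, for $k_1$ large enough, any maximizer of (3) has limiting risk $O(K^{-d-2})$.

***Step 2: lower bound.*** By (17),
$$\mathrm{KL}(\mathbb G_Q\,\|\,\mathbb G_I)=\sum_{k\ge1}\frac{q^k\|Q^{(k)}-I\|_F^2}{2(1-q^k)}\lesssim\|Q-I\|^2\sum_{j,k\ge1}k^{d+1}q^{jk}\lesssim K^{d+2}\|Q-I\|^2 .$$
Choose $Q$ with $\|Q-I\|=cK^{-d/2-1}$. For $c$ small enough, Pinsker's inequality gives $\mathrm{TV}(\mathbb G_Q,\mathbb G_I)\le1/2$.

Give $\pi^\star$ the uniform prior. For $Q^\star=Q$ and $Q^\star=I$, the data have densities $\mathcal L_n(QX,Y)$ and $\mathcal L_n(X,Y)$ with respect to $\mathbb P_0$.

We use the limit theorem for symmetric statistics [6]. For fixed $\mathbf m$, it gives $G_{\mathbf m}(X)-W_{\mathbf m}(\xi_X)\to0$ in probability. Here $W_{\mathbf m}(\xi_X)$ is the product over $\beta$ of the univariate orthonormal Hermite polynomial in $\xi_X(H_\beta)$ whose degree is the multiplicity of $\beta$ in $\mathbf m$.

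Apply this to $X$, $QX$ and $Y$, and recall that (16) converges in $L^2$ uniformly in $n$. Under $\mathbb P_0$, the two densities converge jointly in law to
$$\sum_{\mathbf m}\rho^{|\mathbf m|}W_{\mathbf m}\big((Q^{(k)}\xi_k)_k\big)W_{\mathbf m}(\xi')\qquad\text{and}\qquad\sum_{\mathbf m}\rho^{|\mathbf m|}W_{\mathbf m}(\xi)W_{\mathbf m}(\xi'),$$
where $\xi$ and $\xi'$ are independent standard Gaussian sequences. By Mehler's formula, these are the densities of $\mathbb G_Q$ and $\mathbb G_I$.

Boundedness in $L^2$ gives uniform integrability. So the total variation distance between the two laws of the data converges to $\mathrm{TV}(\mathbb G_Q,\mathbb G_I)\le1/2$. Le Cam's two-point inequality then gives
$$\liminf_n\mathcal R_n(\sigma)\gtrsim\|Q-I\|^2\asymp\sigma^{2d+4}.\qquad\blacksquare$$
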